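# Global and Premature Convergence in Information-Geometric Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

*Information-Geometric Optimization* (IGO) builds a rank-based search algorithm from a family of probability distributions. On finite spaces its instances include PBIL, the factorized distribution algorithm, and the cross-entropy method in expectation parameters. Under truncation selection, a quantile of the objective is known to evolve monotonically. This does not tell whether the optimum is reached, even when the population is infinite and the model can represent the objective.

This article settles that question for all exponential families on finite spaces. With truncation selection and step size 1, the optimum is always reached. With any smaller step size, including the IGO flow, global convergence holds if and only if the family satisfies an explicit polyhedral condition. The condition is the same for truncation, tournaments and all other regular selection schemes, and for graphical models it is equivalent to decomposability. Smoothing and superfluous dependencies can therefore cause premature convergence without any sampling noise. For instance, a fully connected Boltzmann machine can fail on OneMax.

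## 1. Introduction

Information-Geometric Optimization (IGO) [17] minimizes a function $f$ by moving a probability distribution along a natural gradient computed from the ranks of sampled points. For an exponential family in expectation parameters, it coincides with the smoothed cross-entropy method [5]. Bernoulli distributions yield population-based incremental learning (PBIL). Junction-tree models with step size 1 yield the factorized distribution algorithm (FDA) [16].

Akimoto and Ollivier [2] proved that, with an infinite population and $q$-truncation selection, no step of size at most 1 worsens the $q$-quantile of $f$. Guilmeau et al. [11] extended this guarantee to a wider class of algorithms. As noted at the end of [2], such results leave premature convergence open: the quantile may stop at a non-optimal value.

The usual remedy is to choose a model containing the interactions of the objective, so that $f$ is a linear combination of the sufficient statistics. This principle is well founded when selection uses the *values* of $f$. The natural gradient flow of the expected fitness then follows the Boltzmann distributions of $f$ [14], and the FDA converges globally under Boltzmann selection [16] and proportional selection [20].

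Much less is known for selection by *rank*, because the selected distribution leaves the model. There are results for product distributions [10, 17] and for unrestricted distributions [20]. Closest to this article, Zhang proved global convergence of the FDA with truncation for a class of additively decomposable functions [18], and studied the stability of its fixed points under binary tournaments [19]. In continuous spaces, Kimura and Akimoto [12] obtain a conditional convergence result for Gaussians on convex quadratics. Mei et al. [15] give convergence conditions for log-linear policy gradient methods, whose updates use reward values. To our knowledge, the families on which rank-based selection finds the optimum have not been identified.

In this article we identify them for finite search spaces. With truncation and step size 1, *every* exponential family reaches the optimum of every objective it can represent (Theorem 4). With any step size less than 1, global convergence holds *exactly* for the families we call graded (Theorem 5). This criterion depends neither on the step size nor on the selection scheme.

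We then show that a hierarchical log-linear model is graded if and only if it is decomposable. This gives a rank-based counterpart of the factorization theorem of [16], together with a converse (Theorem 8). Enlarging a correct model can thus destroy convergence, even on OneMax (Proposition 10). The failure also occurs from the uniform initial distribution, on a problem that step size 1 solves in linearly many iterations (Proposition 11).

Section 2 describes the algorithm. Section 3 treats general families and Section 4 hierarchical models. Section 5 transfers the results to large finite populations, and Section 6 discusses their limits.

## 2. IGO on Finite Exponential Families

Let $X$ be a finite set and $f:X\to\mathbb R$ a function to be minimized. Let $L$ be the vector space spanned by the constants and by sufficient statistics $T_1,\dots,T_n$. Given positive weights $\mu$ on $X$, the exponential family $\mathcal P$ consists of the probability distributions $p=\mu e^{\ell}$ with $\ell\in L$. We write $\overline{\mathcal P}$ for its closure and $\eta(P)=\mathbb E_P[T]$ for the expectation parameter.

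A *face* is a non-empty zero set of a non-negative function in $L$. It is *proper* if it differs from $X$.

**Statement 1** ([3, Chapter 9]). *The map $\eta$ is a homeomorphism from $\overline{\mathcal P}$ onto the convex hull of $T(X)$, and a diffeomorphism from $\mathcal P$ onto its relative interior. Hence each distribution $Q$ on $X$ has a unique projection $\Pi(Q)\in\overline{\mathcal P}$ with the same expectation parameter. The support of $\Pi(Q)$ is the smallest face containing the support of $Q$.*

### 2.1 Algorithm Description

A *selection scheme* is a non-increasing function $w:[0,1]\to[0,\infty)$ with integral 1. We assume throughout that, for some constant $c$,
$$b:=1-w(1)>0\qquad\text{and}\qquad w(u)\le w(1)+c(1-u). \tag{1}$$
This covers $q$-truncation, $w(u)=\mathbf 1_{[u\le q]}/q$ with $0<q<1$, and every non-constant Lipschitz scheme. The latter include tournaments and the polynomial schemes describing the mean update of a finite population [1].

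Given a distribution $P$, let $W(x)$ be the mean of $w$ over the interval from $P[f<f(x)]$ to $P[f\le f(x)]$, or the value of $w$ there if the interval is a point. Then $W(x)$ is a non-increasing function of $f(x)$, with $w(1)\le W\le w(0)$ and $\mathbb E_P[W]=1$. The *selected distribution* $\Phi(P)(x)=W(x)p(x)$ is continuous in $P$.

For a step size $0<\delta\le1$ and $P_0\in\mathcal P$, the infinite-population IGO update in expectation parameters [2, Section 2.4] is
$$P_{t+\delta}=\Pi\bigl((1-\delta)P_t+\delta\,\Phi(P_t)\bigr). \tag{2}$$
Write $\mathbb E_t$ and $W_t$ for the expectation and the weights under $P_t$, and set $Da(t)=(a(t+\delta)-a(t))/\delta$. Then (2) reads
$$D\,\mathbb E_t[g]=\mathbb E_t[(W_t-1)g]\qquad\text{for all }g\in L. \tag{3}$$

We let $\delta=0$ denote the IGO flow, which is (3) with $D=d/dt$. Its vector field is locally Lipschitz on $\mathcal P$. Since $D\mathbb E_t[g]\ge-\mathbb E_t[g]$ for $g\ge0$, the flow cannot reach the boundary in finite time. For $\delta>0$, integrals over time mean $\delta$ times the sum over the iterations.

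An objective is *representable* if it is a strictly increasing transform of a function in $L$. The algorithm only uses ranks, so we may then assume $f\in L$. We call IGO *globally convergent* on $\mathcal P$ if $P_t[\arg\min f]\to1$ for every representable $f$ and every $P_0\in\mathcal P$.

### 2.2 Elementary Estimates

Suppose that $f$ has the constant value $m$ on a set $F$, and let $\varepsilon=P[X\setminus F]$. By (1),
$$W(x)\le w(1-\varepsilon)\le w(1)+c\varepsilon\qquad\text{if }f(x)>m. \tag{4}$$
The function $W-1$ has mean zero, is constant on $F$, and is at most $w(0)$ in absolute value. Therefore
$$\mathbb E_P|W-1|\le 2w(0)\varepsilon. \tag{5}$$
In particular the value of $W$ on $F$ tends to $1=w(1)+b$ as $\varepsilon\to0$. So, for small $\varepsilon$,
$$W(x)\ge w(1)+b/2\qquad\text{if }f(x)\le m. \tag{6}$$

We call the algorithm *smoothed* if $\rho:=1-b\delta$ is positive, which holds for every $\delta<1$. Then $P_t\in\mathcal P$ for all $t$. In this case put $R(t)=\rho^{t/\delta}$, or $R(t)=e^{-bt}$ for the flow. For any function $a(t)$ and any $g\in L$,
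$$D\frac aR=\frac{Da+ba}{\rho R},\qquad D\frac{\mathbb E_t[g]}{R}=\frac{\mathbb E_t[(W_t-w(1))g]}{\rho R}. \tag{7}$$
Below, $C$ denotes positive constants that do not depend on $t$.

## 3. Global Convergence

For a representable objective, every trajectory has a limit. The proof starts from Chebyshev's association inequality, which is used in a similar way in [12, 15].

**Proposition 3.** *Let $0\le\delta\le1$ and let $f\in L$ be non-constant. Then $P_t$ converges, and the support of its limit is a proper face $F$ on which $f$ is constant. Normalize this constant to $0$. Then $u(t):=\mathbb E_t[f]$ decreases to $0$, and for large $t$,*
$$P_t[X\setminus F]\le Cu,\qquad Du+bu\le Cu^2. \tag{8}$$

*Proof.* Let $\kappa$ be the smallest gap between distinct values of $f$. For any $P$, and independent $x,y$ with law $P$,
$$
\begin{aligned}
\mathbb E_P[(W-1)f]&=\tfrac12\,\mathbb E\bigl[(W(x)-W(y))(f(x)-f(y))\bigr]\\
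&\le-\tfrac\kappa2\,\mathbb E|W(x)-W(y)|\le-\tfrac\kappa2\,\mathbb E_P|W-1|.
\end{aligned}\tag{9}
$$
Thus $\mathbb E_t[f]$ decreases to a limit $m$, and $\mathbb E_t|W_t-1|$ is integrable in time. For $g\in L$, (3) and (9) give $|D\mathbb E_t[g]|\le-\frac2\kappa\|g\|_\infty D\mathbb E_t[f]$. By Statement 1, $P_t$ has a limit $P_\infty$ whose support is a face $F$, and
$$|\mathbb E_t[g]-\mathbb E_\infty[g]|\le\tfrac2\kappa\|g\|_\infty(\mathbb E_t[f]-m). \tag{10}$$

Suppose $f$ is not constant on $F$. Choose $a$ such that $v_t=P_t[f\le a]$ has a limit in $(0,1)$. Then $\mathbb E_t|W_t-1|\ge\int_0^{v_t}w-v_t$. The right-hand side has a positive limit, because $w$ is non-increasing and not almost everywhere constant. This contradicts integrability. So $f=m$ on $F$, and we take $m=0$.

Apply (10) to a function of $L$ that vanishes on $F$ and is at least 1 elsewhere. This gives $\varepsilon_t:=P_t[X\setminus F]\le Cu$. For large $t$ we have $c\varepsilon_t\le b/2$, so (4) and (6) yield the pointwise inequality $(W_t-w(1))f\le c\varepsilon_tf$. Taking expectations gives $Du+bu\le c\varepsilon_tu\le Cu^2$. ∎

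The question is whether $F$ consists of minimizers.

### 3.1 Full Steps

**Theorem 4.** *Let $\delta=1$, and let $w$ vanish on a neighborhood of $1$, as truncation does. For every finite exponential family, every representable $f$ and every $P_0\in\mathcal P$, we have $P_t[\arg\min f]=1$ after finitely many steps.*

*Proof.* We may assume $f$ is non-constant and normalized as in Proposition 3. Let $x^*$ be a minimizer. It has the largest weight, so $W_t(x^*)\ge1$. By Statement 1 and induction, $p_t(x^*)>0$ for all $t$.

For large $t$, (4) shows that $W_t=0$ wherever $f>0$. Hence
$$0\le u(t+1)=\mathbb E_t[W_tf]\le p_t(x^*)W_t(x^*)f(x^*)\le0.$$
So $f(x^*)=0$ and $u(t+1)=0$. ∎

### 3.2 Smoothed Steps

A smoothed step keeps part of the old moments. Whether this is harmful depends on the geometry of the family near its faces.

**Definition 1.** For a proper face $F$, let
$$L_F=\{g\in L: g=0\text{ on }F\},\qquad H_F=\{h\in L_F: h\ge1\text{ on }X\setminus F\}.$$
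The family is *graded* if, for every proper face $F$, the set $H_F$ has a least element for the pointwise order.

For Bernoulli distributions, the faces are the subcubes, and the least element of $H_F$ is the Hamming distance to $F$.

**Theorem 5.** *Fix a selection scheme and a step size $0\le\delta\le1$ with $b\delta<1$; for instance, any $\delta<1$. Then IGO is globally convergent on $\mathcal P$ if and only if $\mathcal P$ is graded. More precisely:*

1. *If $\mathcal P$ is graded and $f$ is representable and non-constant, the limit of $P_t$ has support exactly $\arg\min f$. Moreover, $1-P_t[\arg\min f]$ lies between two positive multiples of $R(t)$.*
2. *If $\mathcal P$ is not graded, there are $f\in L$ and a non-empty open set of initial distributions for which $P_t[\arg\min f]\to0$.*

*Proof.* The idea is that, near a limit face $F$, the expectations of functions in $L_F$ shrink like $R(t)$ and keep a limiting direction. The model realizes such expectations with probabilities of order $R(t)^{h(x)}$, for some $h\in H_F$. Only the points of the *shell*
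$$N_h=\{x:h(x)=1\}$$
remain frequent enough to change this direction. If $F$ is not optimal, the shell of a least element always contains a better point, whereas other shells may not.

Call a linear form $\xi$ on $L_F$ *$h$-positive* if $\xi(g)>0$ for every non-zero $g\in L_F$ that is non-negative on $N_h$. By compactness of the unit sphere, this is an open condition on $\xi$. Call $h$ *rigid* if no non-zero $g\in L_F$ vanishes on $N_h$. We use two results whose proofs are given afterwards.

**Lemma 6.** *Let $h\in H_F$, let $\Xi$ be a compact set of $h$-positive forms, and let $a>0$. There is a constant $C$ with the following property. If $P\in\mathcal P$ and $0<s\le1$ are such that $\min_Fp\ge a$ and the form $g\mapsto\mathbb E_P[g]/s$ on $L_F$ belongs to $\Xi$, then*
$$C^{-1}s^{h(x)}\le p(x)\le Cs^{h(x)}\qquad\text{for all }x\in X.$$

**Proposition 7.** *Let $b\delta<1$ and let $h\in H_F$ be rigid. Let $f$ be any function that is constant on $F$ and strictly larger on $N_h$. Then $P_t[F]\to1$ for a non-empty open set of initial distributions.*

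*Graded families.* Take $F$ and $u$ from Proposition 3, so that $f\in L_F$. Let $h$ be the least element of $H_F$. If $g\in L_F$ is non-negative on $N_h$, then $h+\epsilon g\in H_F$ for small $\epsilon>0$, so $h+\epsilon g\ge h$. Thus, for $g\in L_F$,
$$g\ge0\text{ on }N_h\quad\Longrightarrow\quad g\ge0\text{ on }X. \tag{11}$$

By (8), eventually $Du\le-bu/2$, so $u$ is integrable. By (7) and (8), eventually $D(u/R)\le Cu\cdot(u/R)$. Gronwall's inequality shows that $u/R$ is bounded, and hence so is $P_t[X\setminus F]/R$.

Let $g\in L_F$ be non-negative. Then $\mathbb E_t[g]/R$ is bounded, and it is non-decreasing by (7). It therefore has a limit $\xi(g)\ge\mathbb E_0[g]$, which is positive unless $g=0$. Every element of $L_F$ becomes non-negative after adding a multiple of $h$, so the limit defines a linear form $\xi$ on $L_F$. By (11), $\xi$ is $h$-positive. Apply Lemma 6 to a small closed ball around $\xi$, with $s=R(t)$. For large $t$ we get
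$$C^{-1}R^{h(x)}\le p_t(x)\le CR^{h(x)}. \tag{12}$$

Suppose some $x\in N_h$ has $f(x)\le0$. By (6), (7) and (12), for large $t$,
$$D\frac{\mathbb E_t[h]}R\ge\frac{b\,p_t(x)}{2\rho R}\ge C^{-1}.$$
This contradicts the boundedness of $\mathbb E_t[h]/R$. So $f>0$ on $N_h$. For small $\epsilon>0$, (11) then gives $f\ge\epsilon h$ on $X$, and therefore $F=\arg\min f$. The rate follows from (12), since the shell of a least element is non-empty.

*Non-graded families.* Let $F$ be a proper face for which $H_F$ has no least element. The polyhedron $H_F$ is non-empty and contains no line, so it has a vertex $h$. The constraints active at $h$ are those indexed by $N_h$, so $h$ is rigid.

Since $h$ is not least, there are $h'\in H_F$ and $x^*\in X$ with $h'(x^*)<h(x^*)$. For small $\epsilon>0$, the function $f=h'-(1-\epsilon)h$ is zero on $F$, at least $\epsilon$ on $N_h$, and negative at $x^*$. Thus $F$ contains no minimizer, and Proposition 7 gives the second assertion. ∎

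*Proof of Lemma 6.* Write $p=\mu s^he^\ell$ with $\ell\in L$. We must bound $\ell$. It is bounded on $F$, since $a\le p\le1$ there. It is bounded above on $N_h$, since $p(x)\le\mathbb E_P[h]\le Cs$ there.

Suppose there are pairs $(P_j,s_j)$ satisfying the hypotheses with $\|\ell_j\|\to\infty$. Along a subsequence, the associated forms $\xi_j$ converge to some $\xi\in\Xi$, and $-\ell_j/\|\ell_j\|$ converges to a non-zero $g\in L$. By the bounds above, $g$ vanishes on $F$ and is non-negative on $N_h$. Hence $\xi(g)>0$. On the other hand,
$$\xi_j(g)=\sum_{x\notin F}g(x)\,\mu(x)\,s_j^{h(x)-1}e^{\ell_j(x)}.$$
Here $s_j^{h(x)-1}\le1$, and $\ell_j(x)\to-\infty$ whenever $g(x)>0$. All positive terms tend to zero, so $\xi(g)\le0$, a contradiction. ∎

*Proof of Proposition 7.* Let $P^\sigma\in\mathcal P$ be proportional to $\mu\sigma^h$. As $\sigma\to0$, $P^\sigma$ tends to $\pi=\mu(\cdot\mid F)$, and the form $\mathbb E_{P^\sigma}/\sigma$ on $L_F$ tends to
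$$\xi^*(g)=\frac1{\mu(F)}\sum_{x\in N_h}\mu(x)g(x).$$
By rigidity, $\xi^*$ is $h$-positive. Choose $r,a>0$ such that the closed ball $\Xi$ of radius $r$ around $\xi^*$ consists of $h$-positive forms, and such that $\min_Fp\ge a$ for all $P\in\mathcal P$ with $\|\eta(P)-\eta(\pi)\|\le r$. Choose $0<\gamma\le1$ such that $h\ge1+\gamma$ wherever $h>1$.

For $0<\sigma\le1$ put
$$s(t)=\sigma R(t),\qquad\xi_t=\mathbb E_t/s(t)\ \text{ on }L_F,\qquad \zeta_t=(\xi_t,\eta(P_t)).$$
Let $\zeta^*=(\xi^*,\eta(\pi))$, and measure pairs by the larger of the two norms. As long as $\|\zeta_t-\zeta^*\|\le r$, Lemma 6 gives
$$P_t[X\setminus F]\le Cs,\qquad P_t[h>1]\le Cs^{1+\gamma}, \tag{13}$$
with $C$ independent of $\sigma$ and $P_0$. By (4), $0\le W_t-w(1)\le Cs$ on $N_h$. So (7) gives $\|D\xi_t\|\le Cs^\gamma$, while (3) and (5) give $\|D\eta(P_t)\|\le Cs$. Altogether, $\|D\zeta_t\|\le C\sigma^\gamma R^\gamma$.

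Fix $\sigma$ so small that $C\sigma^\gamma\int_0^\infty R^\gamma\le r/4$ and that $P_0=P^\sigma$ satisfies $\|\zeta_0-\zeta^*\|<r/2$. The latter inequality defines a non-empty open set of initial distributions. From any of them, $\|\zeta_t-\zeta^*\|\le3r/4$ for all $t$, by induction or, for the flow, by continuity. So (13) holds forever. ∎

**Example 1.** For the linear assignment problem, $X$ is the set of permutations $\tau$ of $n\ge3$ items, and $L$ is spanned by the indicators $\mathbf 1_{[\tau(i)=j]}$. Take $F=\{\mathrm{id}\}$. If $\sigma$ is a cycle moving $i_0$, the function
$$\tau\mapsto\#\{i:\tau(i)\notin\{i,\sigma(i)\}\}+\mathbf 1_{[\tau(i_0)=\sigma(i_0)]}$$
lies in $H_F$ and equals 1 at $\sigma$. A least element would thus equal 1 on all cycles. But every $g\in L_F$ satisfies
$$g((123))+g((132))=g((12))+g((13))+g((23)).$$
So the family is not graded. Under truncation, IGO is globally convergent on it for $\delta=1$ and for no smaller step size.

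**Remark 1.** The obstruction comes from the use of ranks. For $f\in L$, the natural gradient descent flow of $\mathbb E_P[f]$ is $p_t\propto p_0e^{-tf}$, which reaches the optimum in the limit for every family.

## 4. Hierarchical Models

Let $X=\prod_{i\in V}A_i$, with finite alphabets of at least two letters. Let $\Delta$ be a collection of subsets of $V$ that contains the singletons and is closed under taking subsets. The *hierarchical model* of $\Delta$ has $\mu=1$, and its space $L$ consists of the functions $\sum_{S\in\Delta}g_S(x_S)$. The two-element sets of $\Delta$ are the edges of its *graph*.

We call the maximal sets of $\Delta$ *cliques*. The model is *decomposable* if they are the nodes of a *junction tree*, that is, a tree in which the cliques containing any given variable form a subtree. The *separator* of a tree edge is the intersection of its two cliques. After choosing a root, let $S(K)$ be the separator between a clique $K$ and its parent, with $S(K)=\emptyset$ at the root.

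**Statement 2** ([4], [13, Chapters 2–4]). *A model is decomposable if and only if its graph has no chordless cycle of length at least $4$ and every complete set of the graph belongs to $\Delta$. In that case, for $Q$ of full support,*
$$\Pi(Q)(x)=\prod_KQ(x_K\mid x_{S(K)}).$$
*In particular, under any $P\in\mathcal P$, the two sides of a tree edge are independent given its separator.*

For a decomposable model and $\delta=1$, the update (2) is therefore the FDA.

### 4.1 A Factorization Theorem for Rank-Based Selection

**Theorem 8.** *Consider a hierarchical model and any selection scheme satisfying (1).*

1. *If the model is decomposable, IGO is globally convergent for every $0\le\delta\le1$.*
2. *Otherwise, for every $0\le\delta<1$ and every $v\in X$, there is an $f\in L$, not minimized at $v$, such that $p_t(v)\to1$ for a non-empty open set of initial distributions.*

*Proof.* The combinatorial part of the argument is the following lemma, proved below.

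**Lemma 9.** *Decomposable models are graded. In a non-decomposable model, there is no $v\in X$ for which $H_{\{v\}}$ has a least element.*

Every singleton is a face, so the second assertion follows from the proof of Theorem 5 with $F=\{v\}$. Theorems 4 and 5 give the first assertion, except when $\delta=1$, $w(1)=0$ and $w>0$ on $[0,1)$. This case includes the FDA with tournaments, and we treat it now.

If $x$ and $y$ agree on the separator of a tree edge, exchanging their values on one side of that edge produces two *crossovers* $x'$ and $x''$. Each clique lies on one side, so
$$g(x')+g(x'')=g(x)+g(y)\qquad\text{for all }g\in L. \tag{14}$$
These are the standard moves of decomposable models [8].

In the present case $P_t$ has full support for all $t$. Take $F$ and $u$ from Proposition 3. By (8), $u(t+1)\le Cu(t)^2$, so $P_t[X\setminus F]$ decays doubly exponentially. Let $x^*$ be a minimizer. It suffices to show that $-\ln p_t(x^*)$ grows at most polynomially, because this forces $x^*\in F$.

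For a clique $K$, put $S=S(K)$, and let $U$ be the union of $K$ and its descendants. Let $a_K(t)=P_t(x_U^*\mid x_S^*)$. Draw $x$ from $P_t(\cdot\mid x_S^*)$ and replace $x_U$ by $x_U^*$. By conditional independence, the resulting point $x'$ has law $P_t(\cdot\mid x_U^*)$. By (14) with $y=x^*$ and the optimality of $x^*$, we have $f(x')\le f(x)$; at the root this is immediate. Hence $\mathbb E_t[W_t\mid x_U^*]\ge\mathbb E_t[W_t\mid x_S^*]$. With $Q=\Phi(P_t)$, it follows that
$$P_{t+1}(x_K^*\mid x_S^*)=Q(x_K^*\mid x_S^*)\ge Q(x_U^*\mid x_S^*)\ge a_K(t).$$
The factorization of $P_{t+1}$ now yields
$$a_K(t+1)\ge a_K(t)\prod_{K'\text{ child of }K}a_{K'}(t+1).$$
By induction from the leaves, each $-\ln a_K(t)$ is bounded by a polynomial in $t$. At the root, $a_K(t)=p_t(x^*)$. ∎

*Proof of Lemma 9.* Let the model be decomposable and let $F$ be a proper face. By (14), applied to a non-negative function with zero set $F$, crossovers of points of $F$ lie in $F$.

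Call a clique *bad for $x$* if no point of $F$ agrees with $x$ on it. Call a tree edge bad if no point of $F$ agrees with $x$ on its separator. Define
$$h(x)=\#\{\text{bad cliques}\}-\#\{\text{bad edges}\}.$$
Then $h\in L_F$. Both ends of a bad edge are bad, so $h(x)$ counts the components of a subforest.

Suppose no clique is bad for $x$. If a point of $F$ agrees with $x$ on the cliques of a subtree, we may cross it with a point of $F$ agreeing with $x$ on an adjacent clique, and so enlarge the subtree. Repeating this shows that $x\in F$. Hence $h\in H_F$.

Let $h'\in H_F$. We prove $h'(x)\ge h(x)$ by induction on $h(x)$, the cases $h(x)\le1$ being clear. If $h(x)\ge2$, some edge that is not bad has bad cliques on both sides. Cross $x$ with a point $y\in F$ that agrees with it on this separator. Each crossover keeps a bad clique, so $h(x'),h(x'')\ge1$. By (14) their sum is $h(x)$, so both are smaller than $h(x)$. Therefore
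$$h'(x)=h'(x')+h'(x'')\ge h(x')+h(x'')=h(x),$$
and $h$ is the least element of $H_F$.

Conversely, suppose $H_{\{v\}}$ has a least element $h$. Label the letters so that $v=0$ and every alphabet contains the letter 1. Let $1_U$ be the indicator vector of $U\subseteq V$. If $U$ is connected in the graph and $i_0\in U$, the function
$$\sum_{i\notin U}\mathbf 1_{[x_i\ne0]}+\sum_{i\in U}\mathbf 1_{[x_i\notin\{0,1\}]}+\sum_{\text{edges }\{i,j\}\subseteq U}\mathbf 1_{[x_i\ne x_j]}+\mathbf 1_{[x_{i_0}=1]}$$
lies in $H_{\{v\}}$ and equals 1 at $1_U$. So $h(1_U)=1$.

On $\{0,1\}^V$, $h$ is a multilinear polynomial whose monomials are indexed by the non-empty sets $S\in\Delta$. All non-empty subsets of such an $S$ are connected, so by Möbius inversion the coefficient of $S$ is $(-1)^{|S|-1}$. Every non-empty connected $U$ therefore satisfies
$$\sum_{\emptyset\ne S\subseteq U,\ S\in\Delta}(-1)^{|S|-1}=1.$$
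For a chordless cycle of length at least 4, this sum is $0$. For a minimal complete set outside $\Delta$, it is $1+(-1)^{|U|}\ne1$. By Statement 2, the model is decomposable. ∎

### 4.2 Boltzmann Machines on OneMax

A fully connected Boltzmann machine without hidden units is the model on $\{0,1\}^n$ whose space $L$ consists of the polynomials of degree at most 2. By Theorem 8, the Bernoulli family converges globally on every linear function. This larger family does not.

**Proposition 10.** *Let $n\ge7$ and $0\le\delta<1$. For any selection scheme satisfying (1), IGO with the fully connected Boltzmann machine converges to a non-optimal point of OneMax from a non-empty open set of initial distributions.*

*Proof.* The family is invariant under bit flips, so we may take $f$ to be the Hamming distance to $(1,0,\dots,0)$. Put $k=x_4+\dots+x_n$ and $Z=k-3x_1-x_2-x_3$, and let
$$h(x)=(x_1+x_2+x_3-x_1x_2-x_2x_3)+\tfrac12Z(Z+1).$$
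The first term counts the runs of ones in the word $x_1x_2x_3$. The second is a non-negative integer that vanishes exactly for $Z\in\{-1,0\}$. Thus $h\in H_{\{0\}}$, and its shell consists of the following points.

| $x_1x_2x_3$ | 000 | 010, 001 | 011 | 100 | 110 | 111 |
|---|---|---|---|---|---|---|
| $k$ | 1 | 0, 1 | 1, 2 | 2, 3 | 3, 4 | 4, 5 |

Let $g\in L$ vanish at $0$ and on the shell, and let $i,j\ge4$ be distinct. The first two columns show that the coefficients of $x_j$, $x_2$, $x_3$, $x_2x_j$ and $x_3x_j$ are zero. The third gives the same for $x_2x_3$, and then for $x_ix_j$. So $g=x_1A(x_2,\dots,x_n)$ with $A$ affine. The fourth column removes the constant term and the coefficients of $x_j$ from $A$. The last two remove those of $x_2$ and $x_3$; the last column is non-empty because $n\ge7$. Hence $h$ is rigid.

Finally, $f(0)=1$, whereas $f\ge2$ on the shell. Proposition 7 applies. ∎

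### 4.3 Starting from the Uniform Distribution

The initial distributions of Proposition 7 are close to a face. We now give an example with the usual initialization.

Fix $0<q<1$ and an integer $k$ with $a:=2^{-k}\le(1-q)/5$. Consider bit strings made of two blocks $B_1,B_2$ of $k$ bits, a block $B_3$ of $k-1$ bits, and bits $z_1,\dots,z_d$. Let $y_i$ be the product of the bits of $B_i$, and set
$$f=y_1+y_2+y_3-\tfrac52y_1y_2+y_1\sum_{j=1}^dz_j.$$
The *tree model* has cliques $B_1\cup B_2$, $B_1\cup B_3$ and the sets $B_1\cup\{z_j\}$. It is decomposable and represents $f$. The *loop model* has the additional clique $B_2\cup B_3$.

**Proposition 11.** *Use $q$-truncation and start from the uniform distribution.*

1. *For $\delta=1$, both models put all their mass on minimizers after $O(d)$ iterations.*
2. *For $0\le\delta<1$, the tree model converges to the minimizers, but their probability is at most $(2/3)^d$ up to time $\frac13q(1-\delta)(3/2)^d$.*
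3. *For $0\le\delta<1$ and all sufficiently large $d$, the loop model satisfies $P_t[\arg\min f]\to0$.*

*Proof.* For a distribution whose density depends only on $(y,z)$, the marginal on $B_1\cup B_2$ is determined by that of $(y_1,y_2)$, and likewise for the other cliques. So the trajectory is the lift of the IGO trajectory for the corresponding pairwise model on $(y,z)$. We work with the latter. Initially its variables are independent, with means $a,a,2a$ for $y$ and $1/2$ for each $z_j$.

The minimizer is $x^*=(110,0)$, with value $-1/2$. The face $F=\{y=0\}$ has value $0$, and all other values are positive. Whenever $P[F]\ge q$, the selected distribution is therefore supported on $F\cup\{x^*\}$. Note that $P_0[F]\ge1-4a>q$.

Let $\delta=1$. The set $F\cup\{x^*\}$ is a face, being the zero set of $y_3+(y_1-y_2)^2+y_1\sum_jz_j$. On it, $y_1$ is the indicator of $x^*$. Hence $P_t$ is supported on this face for $t\ge1$, and $p_{t+1}(x^*)=\min(1,p_t(x^*)/q)$ for all $t\ge0$. Since $p_0(x^*)=a^2(1-2a)2^{-d}$, the first assertion follows.

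Let $\delta<1$, so that $\rho=1-\delta$. Define $M$ by $M(0)=0$ and $DM=W_t(x^*)p_t(x^*)/(\rho R)$. We claim that, as long as $M\le a^2/2$,
$$\mathbb E_t[g]=R(t)\bigl(\mathbb E_0[g]+M(t)g(x^*)\bigr)\qquad\text{for all }g\in L_F. \tag{15}$$
Indeed, (15) gives $P_t[y\ne0]\le(4a+a^2)R<1-q$. Only $F\cup\{x^*\}$ is then selected, and (7) propagates (15).

Given $y$, the $z_j$ are independent, with laws depending only on $y_1$. By (15),
$$P_t[z_j=0\mid y_1=1]=\frac{a/2+M}{a+M}\le\frac23.$$
Consequently $p_t(x^*)\le(2/3)^d$, and
$$DM\le\Bigl(\frac23\Bigr)^d\,\frac{P_t[y=110]}{q\rho R}. \tag{16}$$
Also $P_t[y=110]\le\mathbb E_t[y_1y_2]\le\frac32a^2R$. So $M\le a^2/2$ up to time $\frac13q\rho(3/2)^d$. Together with Theorem 8, this proves the second assertion.

In the loop model, the law of $y$ belongs to the Boltzmann machine on three bits. In that family consider the face $\{000\}$ and
$$h=y_1+y_2+y_3-y_1y_3-y_2y_3.$$
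We have $h(110)=2$, and the other six non-zero points form the shell. Every quadratic $g$ with $g(000)=0$ satisfies
$$g(110)=g(111)+g(100)+g(010)+g(001)-g(101)-g(011).$$
Substitute this into the form $\mathbb E_0[g]+Mg(110)$. The coefficients of $g(101)$ and $g(011)$ become $a^2-M$, and those of the other four shell values are positive. For $0\le M\le a^2/2$, these forms are thus $h$-positive, and they make up a compact set independent of $d$.

Lemma 6 gives $P_t[y=110]\le CR^2$ with $C$ independent of $d$. Since $\int_0^\infty R=1$, (16) yields $M\le C(2/3)^d/(q\rho)$. For large $d$ this is less than $a^2/2$. So (15) holds forever, and $P_t[F]\to1$. ∎

## 5. Finite Population Sizes

With population size $\lambda$ and $\delta>0$, the algorithm of [2] replaces $\Phi(P_t)$ in (2) by $\Phi(\widehat P_t)$. Here $\widehat P_t$ is the empirical distribution of $\lambda$ independent samples from the current distribution. We denote the resulting process by $P_t^\lambda$. Both kinds of behavior persist over an infinite time horizon.

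**Proposition 12.** *Fix the family, $f$, $P_0$ and $\delta>0$.*

1. *Suppose $f$ is representable and $P_t[\arg\min f]\to1$. Then the probability that $P_t^\lambda[\arg\min f]\to1$ tends to $1$ as $\lambda\to\infty$.*
2. *Use $q$-truncation with $\delta<1$. In the setting of Proposition 7 with $F=\{v\}$, let $P_0$ belong to the open set constructed in its proof. Then the probability that $p_t^\lambda(v)\to1$ tends to $1$ as $\lambda\to\infty$.*

In particular, under truncation, enlarging the population does not repair the failures of Theorem 8 and Proposition 10.

*Proof.* For fixed $t_0$, the law of large numbers and the continuity of $\Phi$ and $\Pi$ give $P_{t_0}^\lambda\to P_{t_0}$ in probability.

For the first assertion, take $f\in L$ non-constant with minimum $0$, and $\lambda\ge2$. Let $U_t=\mathbb E_{P_t^\lambda}[f]$ and $\pi_t=P_t^\lambda[f=0]$. Apply (9) to $\widehat P_t$. Its right-hand side is negative whenever the sample contains two values of $f$, an event of conditional probability at least $\pi_t(1-\pi_t)$. There are finitely many possible samples, so for some $c_\lambda>0$,
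$$\mathbb E[U_{t+\delta}\mid P_t^\lambda]\le U_t-c_\lambda\pi_t(1-\pi_t).$$
Thus $U_t$ is a non-negative supermartingale, and $\pi_t(1-\pi_t)\to0$ almost surely. By the maximal inequality, $U_t<\kappa/2$ for all $t\ge t_0$ with probability at least $1-2\mathbb E[U_{t_0}]/\kappa$. On this event $\pi_t>1/2$, so $\pi_t\to1$. Let $\lambda\to\infty$ and then $t_0\to\infty$.

For the second assertion, we keep the notation of Proposition 7 and set $\xi_t^\lambda=\mathbb E_{P_t^\lambda}/s(t)$. Fix a large $t_0$. With probability tending to 1, we have $\|\xi_{t_0}^\lambda-\xi^*\|\le7r/8$. For $t\ge t_0$, as long as $\xi_t^\lambda\in\Xi$, we have $p_t^\lambda(v)\ge1-s\,\xi_t^\lambda(h)\ge1/2$. So Lemma 6 gives (13) for $P_t^\lambda$. Moreover,
$$\|D\xi_t^\lambda\|\le C\,\Phi(\widehat P_t)[X\setminus\{v\}]/s.$$

The expected selected mass on $\{h>1\}$ is at most $Cs^{1+\gamma}/q$. The shell receives weight only if the number $J$ of samples different from $v$ exceeds $(1-q)\lambda$. For $\lambda\ge2/(1-q)$, this has probability at most
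$$\frac{2\,\mathbb E[J(J-1)]}{(1-q)^2\lambda^2}\le Cs^2.$$
Hence the expected total variation of $\xi_t^\lambda$, from $t_0$ up to and including its exit from $\Xi$, is at most $Cs(t_0)^\gamma$, uniformly in $\lambda$. By Markov's inequality, an exit has probability at most $8Cs(t_0)^\gamma/r$. Without an exit, $p_t^\lambda(v)\to1$. Again let $\lambda\to\infty$ and then $t_0\to\infty$. ∎

## 6. Further Discussion

Small steps are commonly used against premature convergence, and they do protect against sampling noise [6, 9]. The mechanism found here is different. It is deterministic, it persists in the IGO flow, and under truncation it disappears at step size 1. On finite spaces this supports the preference for large populations and large steps expressed in [2]. The conclusion does not carry over to Gaussian families, where large steps can themselves collapse the variance [17].

Decomposable models are usually chosen because they are easy to fit and to sample. Theorem 8 gives a second reason, which applies even when exact fitting is available: among hierarchical models, only they make smoothed rank-based selection globally convergent. In particular, completing a correct model to a decomposable one always restores global convergence.

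These results have limits. They concern the limit of the search distribution, not whether an optimal point is sampled along the way, and the positive results require a representable objective. They give no polynomial running time; Proposition 11 shows that, for $\delta<1$, none holds in general even on junction trees. For $\delta>0$ they use expectation parameters, whereas the cross-entropy method is sometimes smoothed in other coordinates [7]. Finally, when $\delta=1$, $w(1)=0$ and $w>0$ on $[0,1)$, we have proved convergence for decomposable models but have not characterized all globally convergent families.
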